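# A short proof of the error bound for contrastive meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive meta-learning estimates a meta-gradient by comparing the solution of a learning problem with that of a nudged one. Zucchet et al. bounded the error of this estimate for every nudging strength $\beta>0$, using four lemmas that track how the solution moves with $\beta$. Here, we prove the same theorem without estimating that movement. In the variable $t=\beta/(1+\beta)$, the finite difference error is exactly the gap between a secant slope and a tangent slope of one smooth curve on $[0,1]$, so a single use of Taylor's inequality bounds it. The argument covers all nudging strengths at once, is uniform over compact sets of meta-parameters, and leaves two of the four original conditions unused.

## 1 Introduction

Scellier and Bengio [1] discovered that a system which minimizes an energy can obtain the gradient of a cost by comparing two of its equilibria. Zucchet, Schug, von Oswald, Zhao and Sacramento [2] turned this principle into a meta-learning rule. Their main theorem quantifies the accuracy of the rule when the equilibria are inexact and the nudging strength $\beta$ is finite.

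The effect of inexact equilibria follows directly from a Lipschitz condition. The substance of the theorem is that the remaining error is at most a constant times $\beta/(1+\beta)$ on the whole half-line $\beta>0$. Existing proofs of this bound, and of its counterparts for small $\beta$, go through quantitative estimates on the nudged solution.

Here we treat $\beta/(1+\beta)$ as the step size of the finite difference. The resulting proof has several advantages: (1) it needs no auxiliary lemma beyond textbook calculus; (2) it bounds neither the displacement nor the derivatives of the solution; (3) it never uses the inverse-Hessian formula for the meta-gradient; and (4) it needs no global Lipschitz condition on second derivatives. The complete proof is in Section S1.2.

## 2 Background and problem setup

**Problem setup.** The parameters $\phi$ range over $\mathbb R^n$ and the meta-parameters $\theta$ over an open set $\Theta\subseteq\mathbb R^m$. We write $f=L^{\rm learn}$ and $g=L^{\rm eval}$ for the learning and evaluation losses of a fixed task. The augmented loss and its minimizer are
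$$
\mathcal L(\phi,\theta,\beta)=f(\phi,\theta)+\beta g(\phi,\theta),\qquad \phi^*_{\theta,\beta}=\arg\min_\phi\mathcal L(\phi,\theta,\beta).
$$
Given approximations $\hat\phi_0$ and $\hat\phi_\beta$ of $\phi^*_{\theta,0}$ and $\phi^*_{\theta,\beta}$, the meta-gradient and its contrastive estimate are
$$
\nabla_\theta=\frac{\mathrm d}{\mathrm d\theta}\,g(\phi^*_{\theta,0},\theta),\qquad
\widehat\nabla_\theta=\frac{\partial_\theta\mathcal L(\hat\phi_\beta,\theta,\beta)-\partial_\theta\mathcal L(\hat\phi_0,\theta,0)}{\beta}.
$$
We write $\widehat\nabla^*_\theta$ for the estimate evaluated at the exact minimizers. As in [2], we call $\|\widehat\nabla^*_\theta-\nabla_\theta\|$ the finite difference error. Norms are Euclidean norms and the operator norms they induce.

**Review of differentiation along the solution path.** The proof in [2] expands $\partial_\theta\mathcal L(\phi^*_{\theta,\beta},\theta,\beta)$ in $\beta$. Since $\beta$ is unbounded, it needs a decay rate for the second derivative. Four lemmas show that the solution path is bounded, that its velocity is $O((1+\beta)^{-2})$, that its acceleration is $O((1+\beta)^{-3})$, and that these rates control the integrand of the remainder. An integration and a logarithmic inequality conclude. The convex combination used below already occurs in the proof of Lemma 1 of [2], where it serves only to show that the path is bounded.

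Later work treats small $\beta$ in a related way. Kwon et al. [3] view the estimate as a difference quotient of the gradient of a value function, and prove that the relevant mixed derivative is Lipschitz. Chayti and Jaggi [4] observe, for a proximal model, that regularity of the path near zero gives an $O(\beta)$ error, and then bound the derivatives of the path. Chen et al. [5] reach higher orders with the Faà di Bruno formula.

**Review of comparison with the implicit gradient.** The shortest earlier argument we know is that of Kwon et al. [6, Lemma 3.1]; see also [7, Lemma 4.1a]. It starts from the inverse-Hessian formula for $\nabla_\theta$ and bounds $\|\phi^*_{\theta,\beta}-\phi^*_{\theta,0}\|$. It then linearizes both $\partial_\phi f$ and $\partial_\theta f$, cancels the linear terms, and bounds what remains with Lipschitz constants. The result is stated for small $\beta$ and a Lipschitz evaluation loss. It can be adapted to the setting of [2], with the same steps and a displacement bound valid for all $\beta$.

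## 3 Nudging as interpolation

Rescaling a loss does not change its minimizer. Dividing the augmented loss by $1+\beta$ gives the interpolated loss
$$
F(\phi,\theta,t)=(1-t)f(\phi,\theta)+t\,g(\phi,\theta),\qquad t=\frac{\beta}{1+\beta}.
$$
Infinite nudging now corresponds to $t=1$. This is an ordinary point of the family, because [2] assumes that $g$, like $f$, is strongly convex.

Consider the curve $W(t)=\partial_\theta\min_\phi F(\phi,\theta,t)$. We will show that
$$
\nabla_\theta=W(0)+W'(0),\qquad \widehat\nabla^*_\theta=W(0)+\frac{W(t)-W(0)}{t}.
$$
The first identity is the equilibrium propagation theorem [1] in the new variable, and we rederive it by the same exchange of derivatives. The second says that the contrastive rule is still an exact difference quotient after the change of variable, now with step $\beta/(1+\beta)$.

## 4 Theoretical analysis of the approximation error

On a compact interval, the difference quotient of a $C^2$ curve differs from its derivative by at most a constant times the step. Adding the effect of inexact solutions recovers the main theorem of [2]. Section S1 contains the formal statement and its proof.

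**Theorem 1 (Informal).** *For regular, strongly convex losses there is a constant $C'$ such that, whenever both solutions are known to accuracy $\delta$,*
$$
\|\widehat\nabla_\theta-\nabla_\theta\|\le C'\left(\frac{1+\beta}{\beta}\,\delta+\frac{\beta}{1+\beta}\right)\qquad\text{for all }\beta>0.
$$

## 5 Discussion

The linear growth of the finite difference error at small $\beta$ and its saturation at large $\beta$ have a single cause: the rule takes a step of length $\beta/(1+\beta)$ along the segment joining the two losses. The constant measures the second derivative of $W$ along this segment. Since the segment is compact, continuity replaces the estimates of earlier proofs.

The theorem asserts only that a constant exists. If one is wanted in terms of the problem's Lipschitz constants, Section S1.3 supplies it by a separate calculation. For complexity analyses at small $\beta$, the argument of [6] remains useful: it has a better dependence on the strong convexity constant and does not require a convex evaluation loss.

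## References

[1] B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11, 2017.

[2] N. Zucchet, S. Schug, J. von Oswald, D. Zhao, and J. Sacramento. A contrastive rule for meta-learning. *NeurIPS*, 2022. arXiv:2104.01677.

[3] J. Kwon, D. Kwon, S. Wright, and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753.

[4] E. M. Chayti and M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. *TMLR*, 2026. arXiv:2409.03682.

[5] L. Chen, J. Li, E. M. Chayti, and J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937.

[6] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023. arXiv:2301.10945.

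[7] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025. arXiv:2306.14853.

[8] S. G. Krantz and H. R. Parks. *The Implicit Function Theorem: History, Theory, and Applications*. Birkhäuser, 2002.

# Supplementary Materials

## S1 Theoretical results

### S1.1 Statement of the error bound

The hypotheses of [2] are as follows.

**Assumption 1.** The losses $f$ and $g$ are $C^3$ on $\mathbb R^n\times\Theta$. For each $\theta$, with respect to $\phi$:

- (i) $\partial_\theta f$ and $\partial_\theta g$ are Lipschitz with constants $B^{\rm learn}$ and $B^{\rm eval}$;
- (ii) both losses are $\mu$-strongly convex and $L$-smooth, so their Hessians have eigenvalues in $[\mu,L]$, with $\mu>0$;
- (iii) both Hessians are $\rho$-Lipschitz;
- (iv) $\partial_\phi\partial_\theta f$ and $\partial_\phi\partial_\theta g$ are $\sigma$-Lipschitz.

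**Theorem 1 (Formal).** *Let $f$ and $g$ be $C^3$ and satisfy (i) and (ii). For every compact set $K\subset\Theta$ there is a constant $C$ with the following property. If $\theta\in K$, $\beta>0$, $\|\hat\phi_0-\phi^*_{\theta,0}\|\le\delta$ and $\|\hat\phi_\beta-\phi^*_{\theta,\beta}\|\le\delta'$, then*
$$
\|\widehat\nabla_\theta-\nabla_\theta\|\le\frac{B^{\rm learn}(\delta+\delta')}{\beta}+B^{\rm eval}\delta'+C\,\frac{\beta}{1+\beta}.
$$

The choice $K=\{\theta\}$ gives the version of [2] with a $\theta$-dependent constant. The informal version follows with $\delta'=\delta$ and $C'=\max(2B^{\rm learn},B^{\rm eval},C)$.

### S1.2 Proof of Theorem 1

We use two textbook facts.

- *Implicit function theorem* [8]. If an $\mathbb R^n$-valued map $P(\phi,z)$ is $C^2$, $P(\phi_0,z_0)=0$ and $\partial_\phi P(\phi_0,z_0)$ is invertible, then $P(\phi(z),z)=0$ has a $C^2$ solution near $z_0$ with $\phi(z_0)=\phi_0$.
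- *Taylor's inequality.* A $C^2$ curve $W$ satisfies $\|W(t)-W(0)-tW'(0)\|\le\frac{t^2}{2}\max_{[0,t]}\|W''\|$.

*Proof.* **a) The interpolated problem is smooth.** Let $F=(1-t)f+tg$ for $t$ in the open interval $I=(-\mu/L,\,1+\mu/L)$. If $s<\mu/L$ is the distance from $t$ to $[0,1]$, then by (ii) the eigenvalues of $\partial_\phi^2F$ are at least $(1+s)\mu-sL>0$. Hence $F(\cdot,\theta,t)$ is strongly convex, and its minimizer $\psi(\theta,t)$ is the unique solution of $\partial_\phi F=0$. By this uniqueness and the implicit function theorem, $\psi$ is $C^2$ on $\Theta\times I$.

The function $V(\theta,t)=F(\psi(\theta,t),\theta,t)$ is therefore $C^2$. Since $\partial_\phi F$ vanishes at $\psi$, the chain rule gives
$$
\partial_tV=(g-f)(\psi,\theta),\qquad W:=\partial_\theta V=(\partial_\theta F)(\psi,\theta,t). \tag{1}
$$
The last expression is a composition of $C^2$ maps, so $W$ is $C^2$ as well. By compactness,
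$$
C:=\tfrac12\max_{K\times[0,1]}\|\partial_t^2W\|<\infty. \tag{2}
$$
From now on we omit $\theta$ from the arguments of $W$, and primes on $W$ denote derivatives in $t$.

**b) Finite difference error.** At $t=0$ we have $V=f(\phi^*_{\theta,0},\theta)$, so (1) gives $g(\phi^*_{\theta,0},\theta)=V(\theta,0)+\partial_tV(\theta,0)$ for every $\theta\in\Theta$. Differentiating in $\theta$ and exchanging the two derivatives of $V$,
$$
\nabla_\theta=W(0)+W'(0). \tag{3}
$$
Now take $t=\beta/(1+\beta)$, so that $\mathcal L(\cdot,\cdot,\beta)=(1+\beta)F(\cdot,\cdot,t)$ and $\phi^*_{\theta,\beta}=\psi(\theta,t)$. By (1),
$$
\widehat\nabla^*_\theta=\frac{(1+\beta)W(t)-W(0)}{\beta}=W(0)+\frac{W(t)-W(0)}{t}. \tag{4}
$$
Subtract (3) from (4). For $\theta\in K$, Taylor's inequality yields
$$
\|\widehat\nabla^*_\theta-\nabla_\theta\|=\frac{\|W(t)-W(0)-tW'(0)\|}{t}\le Ct=C\,\frac{\beta}{1+\beta}.
$$

**c) Inexact solutions.** This step is the same as in [2]. By (i), $\partial_\theta\mathcal L(\cdot,\theta,\beta)$ is Lipschitz with constant $B^{\rm learn}+\beta B^{\rm eval}$, so
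$$
\|\widehat\nabla_\theta-\widehat\nabla^*_\theta\|\le\frac{(B^{\rm learn}+\beta B^{\rm eval})\,\delta'+B^{\rm learn}\delta}{\beta}.
$$
Adding the bounds of b) and c) proves the theorem. ∎

### S1.3 A corollary with an explicit constant

The proof of Theorem 1 is complete. We record separately that, when (iii) and (iv) also hold, the constant (2) has a bound that does not involve the dimensions.

**Corollary 1.** *Under all of Assumption 1, fix $\theta$ and set $B=\max(B^{\rm learn},B^{\rm eval})$, $G=\|\partial_\phi g(\phi^*_{\theta,0},\theta)\|$ and $r=LG/\mu^2$. For $K=\{\theta\}$, the constant (2) satisfies*
$$
C\le\Big(2+\frac L\mu\Big)Br+\Big(\sigma+\frac{B\rho}{\mu}\Big)\frac{r^2}{2}.
$$

*Proof.* Omit $\theta$, write $\psi_t=\psi(\theta,t)$, and let $0<t\le1$. Strong convexity gives $\mu\|\psi_t-\psi_0\|\le\|\partial_\phi F(\psi_0,t)\|=tG$. Differentiating the identity $\partial_\phi F(\psi_t,t)=0$, and then using it once more, gives
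$$
\partial_\phi^2F\,\psi_t'=\partial_\phi(f-g)(\psi_t)=\frac{\partial_\phi f(\psi_t)}{t}.
$$
As $\|\partial_\phi f(\psi_t)\|\le L\|\psi_t-\psi_0\|$, we obtain $\|\psi_t'\|\le r$.

For a $C^2$ map $A(\phi,t)$ that is affine in $t$,
$$
\frac{\mathrm d^2}{\mathrm dt^2}A(\psi_t,t)=2\,\partial_\phi\partial_tA\,\psi_t'+\partial_\phi^2A[\psi_t',\psi_t']+\partial_\phi A\,\psi_t''.
$$
For $A=\partial_\phi F$ the left side is zero and $\|\partial_\phi^2(g-f)\|\le L$, so $\mu\|\psi_t''\|\le2Lr+\rho r^2$. For $A=\partial_\theta F$ we get $\|W''(t)\|\le4Br+\sigma r^2+B\|\psi_t''\|$. Combining these two bounds, and passing to $t=0$ by continuity, gives the claim. ∎

### S1.4 The bound is attained on an analytical problem

Zucchet et al. [2] showed on a quadratic model that the finite difference term has the right order. With the constant (2), the whole bound can be an equality.

Take $f=\frac12\|\phi-\theta\|^2$ and $g=\frac12\|\phi\|^2$, so that $B^{\rm learn}=1$, $B^{\rm eval}=0$ and $\nabla_\theta=\theta$. Then $\psi=(1-t)\theta$ and $W(t)=t(1-t)\theta$, so $C=\|\theta\|$ for $K=\{\theta\}$. For $\theta\ne0$, put $e=\theta/\|\theta\|$, $\hat\phi_0=\theta-\delta e$ and $\hat\phi_\beta=\theta/(1+\beta)+\delta'e$. Since $\widehat\nabla_\theta=(\hat\phi_0-\hat\phi_\beta)/\beta$,
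$$
\|\widehat\nabla_\theta-\nabla_\theta\|=\frac{\delta+\delta'}{\beta}+\|\theta\|\,\frac{\beta}{1+\beta}
$$
for all $\beta>0$ and $\delta,\delta'\ge0$. This example also shows that $C$ cannot in general be chosen uniformly over an unbounded set of meta-parameters.
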